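\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\U{\mathcal{U}}
\def\M{\mathcal{M}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title[Semidefinite formulations for enclosing polyellipsoids]{Semidefinite Formulations of Nearly Minimal Order for Euclidean Polyellipsoids in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The problem of covering $n$ demand points by a polyellipsoid of minimal radius with $k$ given foci is usually modelled with $nk$ second order cone constraints. In this paper we study how far this model can be compressed, for the Euclidean norm in fixed dimension $d$. We prove that, for all foci and positive weights, the $k$ cones of a demand point can be replaced exactly by one positive semidefinite matrix of order $k^{1/2+o(1)}$. If $d\ge2$, order $\Omega(\sqrt k)$ is necessary for every set of $k$ distinct foci. For $d\ge 2$ we also prove that every second order cone or semidefinite formulation in which the demand points enter as affine parameters has $\Omega(nk)$ scalar variables. The usual model is therefore optimal, up to a constant factor, among second order cone models of this kind. As a by-product, every convex $k$-gon has a semidefinite formulation of order at most $k^{1/2+o(1)}$.
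\end{abstract}

\maketitle

\section{Introduction}

Weighted sums of distances to $k$ given points are the basic objective functions of continuous location. Their minimization is the Weber problem \cite{weiszfeld}, and their sublevel sets are called \emph{polyellipsoids}, or \emph{$k$-ellipses} in the plane. The given points are the \emph{foci}. Blanco and Puerto \cite{BP} introduced the problem of translating a polyellipsoid so that it covers $n$ demand points with the smallest possible radius. Their complexity analysis and their computations rest on a Second Order Cone (SOC) formulation with one cone for each demand point and each focus.

Conic descriptions of these sets were studied by Nie, Parrilo and Sturmfels \cite{NPS}. They showed that the algebraic degree of a $k$-ellipse is exponential in $k$, so that a linear matrix inequality without auxiliary variables must have exponential order. With one auxiliary variable per focus, order about $2k$ suffices. To our knowledge, no exact formulation of order $o(k)$ was known, even in the plane.

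On the other hand, the degree of the boundary of a convex set limits what auxiliary variables can achieve. This was observed by Gouveia, Parrilo and Thomas \cite{GPT} and sharpened by Fawzi and Safey El Din \cite{FS}; see \cite{lifting} for a survey. Combined with the degree formula of \cite{NPS}, the bound of \cite{FS} gives order $\Omega(\sqrt k)$ for generic $k$-ellipses. The degree bound is attained, up to a constant, by suitable random spectrahedra \cite{FS}. For $k$-ellipses it left a quadratic gap, and one might expect $k$ unrelated square roots to require $k$ separate cones.

In this paper we show that the lower bound has the correct exponent. For the Euclidean norm in fixed dimension $d$, the epigraph of any positively weighted sum of $k$ distances has an exact semidefinite formulation of order at most $\sqrt k\,e^{O(\sqrt{\log k})}$ (Theorem \ref{thm:upper}). The bound does not depend on the weights or on the position of the foci. For $d\ge2$ we also prove that a conic formulation of the covering problem needs $\Omega(nk)$ scalar variables if the demand points enter as affine parameters, as they do in \cite{BP} (Theorem \ref{thm:lower}). Thus the model of \cite{BP} cannot be reduced by more than a constant factor within its class, while semidefinite cones allow an almost quadratic saving in the order per demand point. The construction uses real coefficients and large constants, and we claim no gain in running time.

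Several known ideas enter the proof. Storing a vector in a square matrix is the device behind the formulations of order $O(\sqrt d)$ of the Euclidean ball (see \cite{LS} for that problem). We also use Behrend's sphere construction \cite{behrend} in the manner of Ruzsa and Szemer\'edi \cite{RS}. It expresses a fact familiar from fast matrix multiplication \cite{strassen,CW}: a product of two matrices of order $m$ contains $m^{2-o(1)}$ independent scalar products. The difficulty in our setting is that one factor has to remain positive semidefinite. We achieve this with local expansions, as in the fast multipole method \cite{GR}, organized in a way that resembles the heavy path decomposition \cite{ST}.

The rest of the paper has six sections. Section \ref{sec:2} fixes the notation and reduces the problem to one about quadratic forms. Section \ref{sec:3} contains the construction, and Section \ref{sec:4} the lower bound. In Section \ref{sec:5} we apply the one-dimensional case to polygons. Section \ref{sec:6} treats matrices of bounded order and block norms, and Section \ref{sec:7} lists what remains open.

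\section{Conic formulations of polyellipsoids with given foci}\label{sec:2}

We are given a set $\U\subset\R^d$ of $k\ge2$ distinct foci and weights $\omega_u>0$, $u\in\U$. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, and constants in $O(\cdot)$ depend only on $d$. Let
$$
\Phi(z)=\sum_{u\in\U}\omega_u\|z-u\|,\qquad \P(r)=\{z:\Phi(z)\le r\},\qquad \epi\Phi=\{(z,r):\Phi(z)\le r\}.
$$
For demand points $a_1,\dots,a_n\in\R^d$, the problem of \cite{BP} is
\begin{equation}\label{mep}
\min\{r:\ x\in\R^d,\ \Phi(a_i-x)\le r\text{ for } i=1,\dots,n\}.\tag{MEP}
\end{equation}
We denote by $\M_n$ the convex set of all $(a_1,\dots,a_n,x,r)$ that satisfy these constraints.

A \emph{conic formulation} of a set $K$ is an identity
$$
K=\{y:\ (y,W)\in\mathcal L\text{ for some }W\in\mathcal K\},
$$
where $\mathcal L$ is a real affine subspace and $\mathcal K$ is a finite product of second order cones and of cones $\mathcal S^m_+$ of positive semidefinite $m\times m$ matrices. A linear inequality counts as a factor $\mathcal S^1_+$. The \emph{size} of the formulation is its number of scalar variables: $m^2$ for each factor $\mathcal S^m_+$, plus the dimensions of the second order cones. For instance, the model of \cite{BP},
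$$
\|a_i-u-x\|\le d_{ui}\quad(u\in\U),\qquad \sum_{u\in\U}\omega_ud_{ui}\le r,\qquad i=1,\dots,n,
$$
is a formulation of $\M_n$ of size $(d+1)nk+n$.

If $\mathcal K=\mathcal S^m_+$, we speak of a semidefinite formulation of \emph{order} $m$. The least such $m$ is the semidefinite extension complexity $\sxc(K)$. Affine images, preimages and sections can be formulated with the same cone. Several matrices can be placed along the diagonal of one matrix, so $\sxc$ is subadditive under intersections.

\subsection{From quadratic forms to matrix inequalities}

We start from the identity $2\|y\|=\inf_{v>0}(v+\|y\|^2/v)$, which underlies the Weiszfeld algorithm. A sum of $k$ distances involves $k$ denominators $v_u$. We will store them in a matrix of order close to $\sqrt k$.

Let $\varnothing\neq V\subseteq\U$. A \emph{frame} of order $m$ on $V$ is a family $(B_u)_{u\in V}$ of real $m\times m$ matrices that is orthonormal for the inner product $\tr(B^TB')$. A symmetric matrix $H$ \emph{realizes} the vector $v\in\R^V$ if
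$$
\tr(B_u^THB_u)=v_u\quad\text{for all }u,\qquad \tr(B_u^THB_{u'})=0\quad\text{for all }u\ne u'.
$$
The frame realizes $v$ \emph{within} an interval if some such $H$ has all its eigenvalues in that interval. The realized vector depends linearly on $H$, and the identity matrix $I$ realizes the all-ones vector $\one$.

\begin{prop}\label{prop:lmi}
Suppose that a frame of order $m$ on $\U$ realizes $(\|z-u\|)_{u\in\U}$ within $[0,\infty)$ for every $z\in\R^d$. Then $\sxc(\epi\Phi)\le(d+1)m$.
\end{prop}

\begin{proof}
Consider a symmetric matrix $W=\left(\begin{smallmatrix}H&X\\X^T&Y\end{smallmatrix}\right)$, where $X=(X_1,\dots,X_d)$ and $H,X_1,\dots,X_d$ are $m\times m$. We claim that $\Phi(z)\le r$ if and only if some $W\succeq0$ satisfies
\begin{equation}\label{eq:sdp}
\begin{aligned}
&\tr(B_u^THB_{u'})=0 &&\text{for }u\ne u',\\
&\tr(B_u^TX_i)=\sqrt{\omega_u}\,(z_i-u_i)&&\text{for }u\in\U,\ i=1,\dots,d,\\
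&\tr Y+\sum_{u\in\U}\omega_u\tr(B_u^THB_u)=2r.
\end{aligned}
\end{equation}
Choose unit vectors $e_u$ with $z-u=\|z-u\|e_u$. Put $G_i=\sum_u\sqrt{\omega_u}\,e_{u,i}B_u$ and $G=(G_1,\dots,G_d)$. If $H$ realizes $v$, then $\tr(G^THG)=\sum_u\omega_uv_u$.

If $W\succeq0$ satisfies \eqref{eq:sdp}, then $\tr(G^TX)=\Phi(z)$, and hence
$$
0\le\tr\big((G^T,-I)\,W\,(G^T,-I)^T\big)=\tr(G^THG)-2\Phi(z)+\tr Y=2r-2\Phi(z).
$$
Conversely, let $\Phi(z)\le r$ and let $H\succeq0$ realize $(\|z-u\|)_u$. Take $X=HG$ and $Y=G^THG+tI$ with $t=2(r-\Phi(z))/(dm)$. Then $W\succeq0$ and \eqref{eq:sdp} holds.
\end{proof}

The geometry of the distances has to be used, because a frame that realizes \emph{all} nonnegative vectors within $[0,\infty)$ has order at least $k$. Indeed, if $H\succeq0$ realizes the $u$th unit vector, then $HB_u\ne0$ and $HB_{u'}=0$ for $u'\neq u$. So none of the $k$ column spaces lies in the sum of the others.

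\section{A semidefinite formulation of small order}\label{sec:3}

We call a frame on $V$ \emph{small} if its order is at most $\sqrt{|V|}\,e^{C\sqrt{\log k}}$, where $C$ depends only on $d$. Here $k=|\U|$, whatever the set $V$. Each construction below may increase $C$. This is harmless, since the constructions will be nested only a bounded number of times.

\subsection{Operations on frames}

The first operation takes averages with fixed coefficients.

\begin{lem}\label{lem:mix}
Let frames be given on sets $V_1,\dots,V_N$ with union $V$. Fix numbers $c_{lu}\ge0$ such that $c_{lu}=0$ for $u\notin V_l$ and $\sum_lc_{lu}=1$ for $u\in V$. There is a frame on $V$, whose order is the sum of the given orders, with the following property. If the $l$th frame realizes $v^l$ within an interval $J$ for each $l$, then the new frame realizes $(\sum_lc_{lu}v^l_u)_{u\in V}$ within $J$.
\end{lem}

\begin{proof}
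Take the block diagonal matrices $B_u=\bigoplus_l\sqrt{c_{lu}}\,B^l_u$, with a zero block if $u\notin V_l$, and $H=\bigoplus_lH_l$.
\end{proof}

We call this \emph{mixing}. With coefficients $0$ and $1$ it joins frames on disjoint sets. A mixture of $O(\log^{O(1)}k)$ small frames is small. The saving in the order comes from the next lemma, a form of the construction of \cite{behrend,RS}.

\begin{lem}\label{lem:rs}
For every $N\ge1$ there are orthonormal matrices $C_1,\dots,C_N$ and symmetric matrices $E_1,\dots,E_N$, of a common order at most $\sqrt N e^{O(\sqrt{\log 2N})}$, such that the eigenvalues of each $E_i$ belong to $\{1,0,-\frac14\}$ and
$$
\tr(C_j^TE_iC_l)=\begin{cases}1&\text{if }i=j=l,\\0&\text{otherwise.}\end{cases}
$$
\end{lem}

\begin{proof}
Let $h=\lceil\sqrt{\log2N}\rceil+1$ and $q=\lceil(hN)^{1/(2h-2)}\rceil$, and write $[q]=\{1,\dots,q\}$. Some sphere centered at the origin contains a set $S$ of at least $q^{h-2}/h$ points of $[q]^h$. Hence we can choose $N$ distinct pairs $(x_i,s_i)\in[q]^h\times S$. Index the rows by $[5]\times[6q]^h$ and the columns by $[q]^h$, and add zero columns to obtain square matrices. Their order is
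$$
5(6q)^h\le5\cdot12^h(hN)^{\frac12+\frac1{2h-2}}\le\sqrt Ne^{O(\sqrt{\log2N})}.
$$
Let $R_i$ be the set of the five rows $(t,x_i+ts_i)$, $t\in[5]$. The matrix $C_i$ has entries $1/\sqrt5$ in the rows $R_i$ of column $x_i$. The matrix $E_i$ has entries $1/4$ in the off-diagonal positions of $R_i\times R_i$. All other entries are zero.

If $x_i=x_j$ and $i\ne j$, then $R_i\cap R_j=\varnothing$, so the $C_i$ are orthonormal. The eigenvalues of $E_i$ are as stated, and $\tr(C_i^TE_iC_i)=1$. Suppose that $\tr(C_j^TE_iC_l)\neq0$. Then $x_j=x_l$, and there are $t\ne t'$ in $[5]$ with
$$
t(s_j-s_i)=x_i-x_j=t'(s_l-s_i).
$$
If this vector were nonzero, $s_i,s_j,s_l$ would be three distinct collinear points of a sphere. So it is zero, and $i=j=l$.
\end{proof}

We can now join any number of small frames, provided that at most one of them has to realize a vector far from $\one$ at a time.

\begin{lem}\label{lem:glue}
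Let small frames be given on disjoint sets $V_1,\dots,V_N\subseteq\U$. There is a small frame on their union with the following property for every $\kappa\in[2,5]$. If the restriction of $v$ to one of the sets is realized within $[0,\kappa]$, and its restrictions to the others are realized within $[1-k^{-2},1+k^{-2}]$, then $v$ is realized within $[0,\kappa]$.
\end{lem}

\begin{proof}
We first build a small frame that realizes $v$ within $[0,\kappa]$ in two special cases:
\begin{enumerate}
\item[(a)] one restriction is realized within $[0,\kappa]$ and the others equal $\one$;
\item[(b)] all restrictions are realized within $[1-1/k,1+1/k]$.
\end{enumerate}
Split the sets into $O(\log k)$ classes in which the cardinalities differ by a factor of at most $2$. By Lemma \ref{lem:mix} it suffices to treat one class. Bring its frames to a common order by adding zero rows and columns, and extend the realizing matrices by identity blocks. With the matrices of Lemma \ref{lem:rs}, the Kronecker products $C_i\otimes B_u$, $u\in V_i$, form a frame. It is small because $N\max_i|V_i|\le2\sum_i|V_i|$. If $H_i$ realizes the restriction of $v$ to $V_i$, then Lemma \ref{lem:rs} shows that $v$ is realized by
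$$
H=I+\sum_iE_i\otimes(H_i-I).
$$
In case (a) we take $H_i=I$ for all but one $i$. Each eigenvalue of $H$ is then $\lambda$, $1$ or $1-(\lambda-1)/4$ for some $\lambda\in[0,\kappa]$, and so lies in $[0,\kappa]$. In case (b) the operator norm of $H-I$ is at most $N/k\le1$.

For the general case, label the sets by distinct binary strings of length $L=\lceil\log_2k\rceil\le k$. For each position and each binary digit, apply the construction above to the sets whose label has that digit in that position, if there are any. Every $V_i$ takes part in $L$ of these frames. Mix them with coefficients $1/L$.

Let $V_{i_0}$ be the exceptional set for $v$. In the $L$ frames that involve $V_{i_0}$, use $v$ on $V_{i_0}$ and $\one$ elsewhere. These frames are in case (a). For each $i\ne i_0$, choose a frame that involves $V_i$ but not $V_{i_0}$. On $V_i$, use $\one+L(v-\one)$ in that frame and $\one$ in all the others. The frames that do not involve $V_{i_0}$ are then in case (b), and the mixture realizes $v$.
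\end{proof}

The last tool handles foci that lie in a cube $Q=o_Q+[0,\ell_Q)^d$. Put $\U_Q=\U\cap Q$, and let $D_Q\subset\C^d$ be the closed polydisc with center $o_Q$ and radius $4d\ell_Q$.

\begin{lem}\label{lem:taylor}
If $\U_Q\ne\varnothing$, there is a small frame on $\U_Q$ with the following property. Let $f$ be holomorphic near $D_Q$ and real at real points, with $|f-f(o_Q)|\le M$ on $D_Q$. Then $(f(u))_{u\in\U_Q}$ is realized within $[f(o_Q)-M,f(o_Q)+M]$.
\end{lem}

\begin{proof}
For $u\in\U_Q$ let $\xi_u=(u-o_Q)/(4d\ell_Q)$. Its coordinates are nonnegative and add up to at most $1/4$, so $\sum_{|\alpha|=j}\xi_u^\alpha\le4^{-j}$. Let $T=\lceil\log_4k\rceil$. Put $c_{\alpha u}=\xi_u^\alpha$ for the multi-indices with $1\le|\alpha|\le T$, and $c_{0u}=1-\sum_{1\le|\alpha|\le T}c_{\alpha u}\ge2/3$. With these coefficients, mix $O(\log^dk)$ copies of the frame $(C_u)_{u\in\U_Q}$ of Lemma \ref{lem:rs}. The result is small and does not depend on $f$.

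By linearity we may assume $f(o_Q)=0$ and $M=1$. Cauchy's estimates give $f(u)=\sum_{\alpha\ne0}f_\alpha\xi_u^\alpha$ with real coefficients $|f_\alpha|\le1$. The terms with $|\alpha|>T$ contribute at most $1/(3k)$ in absolute value. Therefore
$$
f(u)=\sum_{1\le|\alpha|\le T}c_{\alpha u}f_\alpha+c_{0u}v^0_u,\qquad |v_u^0|\le1/k.
$$
The vectors $f_\alpha\one$ and $v^0$ are realized within $[-1,1]$ by $f_\alpha I$ and $\sum_uv^0_uE_u$, respectively. Lemma \ref{lem:mix} concludes the proof.
\end{proof}

\subsection{A decomposition of the set of foci}

After a translation and a scaling we may assume that $\U\subset P_0=[0,1)^d$. For a half-open dyadic cube $Q\subseteq P_0$, put $\rho_Q=400d^2\ell_Q$. All points of $D_Q$ are within distance $\rho_Q/100$ of $o_Q$, and the diameter of $Q$ is at most $\rho_Q/400$. The \emph{zone} $Z_Q$ is the closed ball with center $o_Q$ and radius $2\rho_Q$, except that $Z_{P_0}=\R^d$.

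We define a tree of dyadic cubes, called \emph{nodes}, with root $P_0$. Let $P$ be a node. The dyadic subcubes of $P$ that contain more than half of $\U_P$ meet pairwise, so they form a chain. Hence some focus $c_P\in\U_P$ belongs to all of them. The \emph{children} of $P$ are the maximal dyadic cubes $Q\subset P$ that contain a focus and satisfy $\dist(c_P,Q)\ge4d\rho_Q$.

The children of $P$ are disjoint, and their foci partition $\U_P\setminus\{c_P\}$. Each child contains at most half of $\U_P$, so the tree has depth at most $\log_2k$. For a child $Q$ of $P$ we have
\begin{equation}\label{eq:child}
4d\rho_Q\le\|o_Q-c_P\|\le9d\rho_Q,\qquad 4\rho_Q\le\ell_P,\qquad Z_Q\subset Z_P.
\end{equation}
The bound $9d\rho_Q$ holds because, by maximality, the dyadic cube of side $2\ell_Q$ containing $Q$ is at distance less than $8d\rho_Q$ from $c_P$. The last two statements follow from $4d\rho_Q\le\sqrt d\,\ell_P$. By \eqref{eq:child}, a node has $O(1)$ children of each side length, and
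\begin{equation}\label{eq:zone}
2\rho_Q\le\|z-c_P\|\le11d\rho_Q\qquad\text{for all }z\in Z_Q.
\end{equation}

\begin{lem}\label{lem:color}
The nodes other than the root can be split into $O(\log^{d+1}k)$ classes, in each of which the zones are pairwise disjoint.
\end{lem}

\begin{proof}
Fix $z\in\R^d$. We first count the zones that contain $z$. By \eqref{eq:zone}, each node has $O(1)$ children whose zone contains $z$. Call a node $P$ \emph{close} if the distance from $z$ to $P$ in the maximum norm is less than $\ell_P$. The zone of a close node contains $z$. If $z\in Z_Q$, then the parent of $Q$ is close, by \eqref{eq:child}. So the close nodes form a rooted subtree with $O(1)$ children per node, and it suffices to count them.

The \emph{type} of a node $P=J_1\times\dots\times J_d$ is the set $\{i:z_i\notin J_i\}$. It can only grow from a parent to a child. Let $Q$ be a close child of $P$ with the same type as $P$. If $z_i\in J_i$, the $i$th side of $Q$ contains $z_i$. If $z_i\notin J_i$, that side lies at the end of $J_i$ nearest to $z_i$, since otherwise its distance from $z_i$ would be at least $\ell_Q$. Any two such children would therefore intersect, so there is at most one.

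A close node is thus determined by its depth, by the at most $d$ steps from the root at which the type grows, and by the child chosen at each of these steps. Hence there are $O(\log^{d+1}k)$ close nodes, and every point lies in at most $t=O(\log^{d+1}k)$ zones.

We finish with a standard volume argument \cite{MTTV}. Let $Z$ be a zone of radius $R$. A zone of radius at least $R$ that meets $Z$ contains a ball of radius $R$ lying in the ball of radius $3R$ concentric with $Z$. So there are at most $3^dt$ such zones. Greedy coloring by decreasing radius gives the classes.
\end{proof}

\subsection{Realizing the distances}

A node may have children at very many scales. To treat them together, we divide the distances by a simple expression that is almost exact outside a short range of scales. Let $P$ be a node, and write $c=c_P$ and $s=\|z-c\|$. Put $\beta_c(z)=1$ and, for a focus $u$ in a child $Q$ of $P$,
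$$
\beta_u(z)=\begin{cases}0&\text{if }z\in Z_Q,\\[1mm]
\dfrac{\|z-u\|-\rho_Q}{s+\|c-u\|-\rho_Q}&\text{if }z\notin Z_Q.\end{cases}
$$

\begin{lem}\label{lem:beta}
There is a small frame on $\U_P$ that realizes $\beta(z)$ within $[0,2]$ for every $z\in\R^d$.
\end{lem}

\begin{proof}
Fix a child $Q$. Write $o=o_Q$, $\rho=\rho_Q$, $\varepsilon=\rho/100$ and
$$
\tau_Q=57d\min\{s/\rho,\ \rho/s\},
$$
with $\tau_Q=0$ if $s=0$. We claim that the frame of Lemma \ref{lem:taylor} realizes the restriction of $\beta(z)$ to $\U_Q$ within $[0,2]\cap[1-\tau_Q,1+\tau_Q]$. If $z\in Z_Q$, then $\tau_Q\ge1$ by \eqref{eq:zone}, and the zero matrix suffices. So let $z\notin Z_Q$.

For $y\in\{z,c\}$ we have $R_y:=\|y-o\|\ge2\rho$. For $u\in D_Q$ we can write $\sum_i(y_i-u_i)^2=R_y^2(1+\theta)$ with $|\theta|\le3\varepsilon/R_y$. Hence $w_y(u)=R_y\sqrt{1+\theta}$ is a holomorphic extension of $\|y-u\|$, and $|w_y-R_y|\le3\varepsilon$ on $D_Q$. Put
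$$
p=w_z-\rho,\qquad g=s+w_c-\rho,\qquad f=p/g,
$$
so that $\beta_u(z)=f(u)$. The triangle inequality gives $\rho\le p(o)\le g(o)$, and \eqref{eq:child} gives $g(o)\ge s+3\rho$. Thus $|g|\ge\max\{g(o)/2,\ s+2\rho\}$ on $D_Q$, and there
\begin{equation}\label{eq:osc}
|f-f(o)|=\frac{\big|(p-p(o))-f(o)(g-g(o))\big|}{|g|}\le\frac{12\varepsilon}{g(o)}\le f(o)\le1.
\end{equation}

Next, $f-1=(w_z-w_c-s)/g$. Both $|w_z-s|$ and $|w_c|$ are at most $9d\rho+3\varepsilon$, so the numerator has modulus at most $19d\rho$. Its modulus is also at most $3s$, because
$$
|w_z-w_c|=\frac{\big|\sum_i(z_i-c_i)(z_i+c_i-2u_i)\big|}{|w_z+w_c|}\le s\,\frac{R_z+R_c+2\varepsilon}{R_z+R_c-6\varepsilon}\le2s.
$$
Therefore $|f-1|\le\tau_Q/3$ on $D_Q$. With $M=\max_{D_Q}|f-f(o)|$, the interval $[f(o)-M,f(o)+M]$ lies in $[1-\tau_Q,1+\tau_Q]$. By \eqref{eq:osc} it also lies in $[0,2]$. This proves the claim.

There are $O(1)$ children of each side length. So the children can be split into $O(\log k)$ classes such that any two members of a class have side lengths differing by a factor of at least $(57dk^2)^2$. For every $z$, at most one member $Q$ of a class has $\tau_Q>k^{-2}$. Apply Lemma \ref{lem:glue} with $\kappa=2$ to each class. Then use Lemma \ref{lem:mix} to join the resulting frames and the frame of order $1$ on $\{c\}$.
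\end{proof}

\begin{thm}\label{thm:upper}
For each $d\ge1$ there is a constant $C_d$ such that, for the Euclidean norm, any $k\ge2$ foci in $\R^d$ and any positive weights,
$$
\sxc(\epi\Phi)\le\sqrt k\,e^{C_d\sqrt{\log k}}.
$$
The same bound holds for every polyellipsoid $\P(r)$. The set $\M_n$, and hence \eqref{mep}, has an exact formulation with $n$ positive semidefinite matrices of at most this order.
\end{thm}

\begin{proof}
By Proposition \ref{prop:lmi}, it suffices to find a small frame on $\U$ that realizes every vector $(\|z-u\|)_u$ within $[0,\infty)$. The other statements follow by fixing $r$, or by imposing \eqref{eq:sdp} for each $z=a_i-x$.

For a node $P$ and $u\in\U_P$, define the truncated distance
$$
\delta^P_u(z)=\begin{cases}\|z-u\|&\text{if }z\in Z_P,\\ \rho_P&\text{if }z\notin Z_P.\end{cases}
$$
If $u$ lies in a child $Q$ of $P$, put $b^P_u=\delta^P_u-\delta^Q_u$ and $\gamma^P_u=\rho_P-\rho_Q>0$. If $u=c_P$, put $b^P_u=\delta^P_u$ and $\gamma_u^P=\rho_P$. The nodes that contain $u$ form a path from the root to a node $P$ with $c_P=u$. The sums along this path telescope:
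\begin{equation}\label{eq:tele}
\sum_{P\ni u}b^P_u(z)=\|z-u\|,\qquad\sum_{P\ni u}\gamma^P_u=\rho_{P_0}.
\end{equation}

We first realize the vectors $v^P(z)=(b^P_u(z)/\gamma^P_u)_{u\in\U_P}$ for a fixed node $P$. If $z\notin Z_P$, then $v^P(z)=\one$ by \eqref{eq:child}, and any frame realizes it by $I$. If $z\in Z_P$, then in the notation of Lemma \ref{lem:beta},
$$
b^P_u(z)=(s+s_u)\,\beta_u(z),
$$
where $s_c=0$ and $s_u=\|c-u\|-\rho_Q\ge0$ for $u$ in a child $Q$. Mix three copies of the frame of Lemma \ref{lem:beta} with the coefficients
$$
\frac{0.9\rho_P}{\gamma^P_u},\qquad\frac{s_u}{\gamma^P_u},\qquad\frac{0.1\rho_P-\|c-u\|}{\gamma^P_u}.
$$
They are nonnegative, add up to $1$, and do not depend on $z$. Use the vectors $\frac{s}{0.9\rho_P}\beta(z)$, $\beta(z)$ and $0$ in the three copies. The mixture is a small frame on $\U_P$ that realizes $v^P(z)$ within $[0,\infty)$. If $P$ is not the root, then $s\le2.25\rho_P$ on $Z_P$, so $v^P(z)$ is realized within $[0,5]$.

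This frame was built directly from the frames of Lemma \ref{lem:taylor}, with no recursion along the tree. Its constant $C$ is therefore the same for all nodes.

Now take one class of Lemma \ref{lem:color}. Its sets $\U_P$ are disjoint, and for each $z$ all but at most one of its vectors $v^P(z)$ equal $\one$. Lemma \ref{lem:glue} with $\kappa=5$ gives one small frame that realizes these vectors together within $[0,5]$. Finally, mix the frames of the $O(\log^{d+1}k)$ classes and the frame of the root, giving $u\in\U_P$ the coefficient $\gamma^P_u/\rho_{P_0}$ in the frame that involves $P$. By \eqref{eq:tele}, the result is a small frame on $\U$ that realizes $(\|z-u\|/\rho_{P_0})_u$ within $[0,\infty)$. Multiplying the realizing matrix by $\rho_{P_0}$ ends the proof.
\end{proof}

\section{Lower bounds for the formulations of \eqref{mep}}\label{sec:4}

In this section $d\ge2$. The argument is a degree bound in the spirit of \cite{GPT,FS}, applied at a point where the constraints of all $n$ demand points are active. We first need a variant of the degree formula of \cite{NPS} that holds for every choice of distinct foci and positive weights.

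\begin{lem}\label{lem:degree}
Let $\Pi\subseteq\R^d$ be a plane on which the foci have distinct orthogonal projections. For all sufficiently large $r$, every nonzero polynomial on $\Pi$ that vanishes on the curve $\Pi\cap\{\Phi=r\}$ has degree at least $D=2^{k-1}$.
\end{lem}

\begin{proof}
Identify $\Pi$ isometrically with $\C$. Let $p_u$ be the projection of $u$ and $h_u=\dist(u,\Pi)$. Put $q_u(\zeta,\eta)=(\zeta-p_u)(\eta-\bar p_u)+h_u^2$, so that $q_u(\zeta,\bar\zeta)$ is the squared distance from $\zeta$ to $u$. As in \cite{NPS}, consider
$$
F_r(\zeta,\eta)=\prod_{\sigma\in\{\pm1\}^{\U}}\Big(r-\sum_u\sigma_u\omega_u\sqrt{q_u}\Big).
$$
This is a homogeneous polynomial of degree $D$ in $r^2$ and the $q_u$. So it has degree at most $D$ in $\eta$, and it vanishes at $(\zeta,\bar\zeta)$ for each point $\zeta$ of the curve. As $r\to\infty$, coefficient by coefficient,
$$
r^{-2D}F_r(\zeta,r^2\eta)\longrightarrow F_\infty=\prod_{\pm\sigma}(1-\eta\,\theta_\sigma^2),\qquad\theta_\sigma=\sum_u\sigma_u\omega_u\sqrt{\zeta-p_u},
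$$
where the product runs over the $D$ pairs of opposite sign vectors. Since the $p_u$ are distinct, the Galois group of these square roots over $\C(\zeta)$ changes their signs independently. The $D$ elements $\theta_\sigma^2$ are therefore nonzero, distinct and conjugate. Thus $F_\infty$ has degree $D$ in $\eta$ and is irreducible over $\C(\zeta)$.

Suppose that, along a sequence $r\to\infty$, the polynomial $F_r$ is a product of two polynomials of degree less than $D$ in $\eta$. Substitute $r^2\eta$ for $\eta$, normalize both factors to have unit coefficient vectors, and pass to a convergent subsequence. This gives a factorization of $F_\infty$ of the same kind, which is impossible. So, for large $r$, each irreducible factor of $F_r$ has degree $0$ or $D$ in $\eta$.

One of these factors vanishes at infinitely many points $(\zeta,\bar\zeta)$ of the curve. It must involve $\eta$, and so has degree at least $D$. By B\'ezout's theorem it divides every polynomial that vanishes on the curve.
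\end{proof}

We use the following case of effective quantifier elimination \cite[Theorem 14.16]{BPR}. Let a subset of $\R$ be defined with $M\geq1$ existentially quantified real variables, by polynomial equations and inequalities of degree at most $2$ with coefficients in a field $\mathbb F\subseteq\R$. Then it is defined by a quantifier-free formula whose polynomials have coefficients in $\mathbb F$ and degree at most $2^{C_0M}$, where $C_0$ is an absolute constant.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Consider the Euclidean norm, $k\ge2$ distinct foci in $\R^d$ with $d\ge2$, and positive weights. If $r$ is sufficiently large, then for all $n\ge1$ every conic formulation of $\P(r)^n$ has size at least $c_0nk$. Consequently, every conic formulation of $\M_n$ has size at least $c_0nk$.
\end{thm}

\begin{proof}
The second statement follows from the first by fixing $r$ and $x=0$. Choose $\Pi$ as in Lemma \ref{lem:degree}. For large $r$ the boundary of $\Pi\cap\P(r)$ avoids the foci and is a connected analytic curve. Hence a nonzero real polynomial $G$ of least degree that vanishes on it is irreducible over $\R$. Its degree $\Delta$ is at least $2^{k-1}$. Choose coordinates $(t,y)$ on $\Pi$ in which $G$ has degree $\Delta$ in $y$. Write the upper part of the curve as $y=\psi(t)$, with $t$ in an open interval.

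Take a formulation of $\P(r)^n$ of size $M$ and restrict it to $\Pi^n$. Let $\mathbb F_0$ be the field generated by its coefficients and those of $G$. Choose $t_1,\dots,t_n$ in the domain of $\psi$, algebraically independent over $\mathbb F_0$. Put $\mathbb F=\mathbb F_0(t_1,\dots,t_n)$ and $\psi_i=\psi(t_i)$.

The number $t_i$ is transcendental over the real field generated by $\mathbb F_0$, the $t_j$ with $j\ne i$, and $\psi_1,\dots,\psi_{i-1}$. By Gauss's lemma, $G(t_i,\cdot)$ is irreducible over $\mathbb F(\psi_1,\dots,\psi_{i-1})$. Therefore
$$
[\mathbb F(\psi_1,\dots,\psi_n):\mathbb F]=\Delta^n.
$$
Choose positive integers $\lambda_i$ such that $\mu=\sum_i\lambda_i\psi_i$ is a primitive element of this extension. The set
$$
\Big\{\sum_i\lambda_iy_i:\ (t_i,y_i)\in\Pi\cap\P(r)\text{ for all }i\Big\}
$$
is an interval with right endpoint $\mu$. After the $y_i$ are eliminated by linear algebra, it has a formulation with the same cone and with coefficients in $\mathbb F$. Write each positive semidefinite variable as $VV^T$ with $V$ square. The interval is then defined by conditions of degree at most $2$ with $M$ quantified variables. In an equivalent quantifier-free formula, some nonzero polynomial must vanish at the endpoint $\mu$. Hence $2^{n(k-1)}\le\Delta^n\le2^{C_0M}$, and $M\ge nk/(2C_0)$.
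\end{proof}

A semidefinite formulation of order $m$ has size $m^2$. The case $n=1$ and Theorem \ref{thm:upper} thus determine the exponent for every instance.

\begin{cor}\label{cor:tight}
For the Euclidean norm, any $k\ge2$ distinct foci in $\R^d$ with $d\ge2$, and any positive weights,
$$
\sqrt{c_0k}\le\sxc(\epi\Phi)\le\sqrt k\,e^{C_d\sqrt{\log k}}.
$$
The same bounds hold for $\P(r)$ when $r$ is sufficiently large.
\end{cor}

\section{Case study: One dimensional foci and polygons}\label{sec:5}

Theorem \ref{thm:lower} does not apply when $d=1$, but Theorem \ref{thm:upper} does. Since it places no restriction on the foci or the weights, it covers all convex piecewise linear functions of one variable.

\begin{cor}\label{cor:polygon}
Every convex polygon $K$ with $k$ vertices satisfies $\sxc(K)\le\sqrt k\,e^{O(\sqrt{\log k})}$.
\end{cor}

\begin{proof}
Write $K=\{(t,y):t_0\le t\le t_1,\ f(t)\le y,\ g(t)\le-y\}$, where $f$ and $g$ are convex and piecewise linear with at most $k$ breakpoints. Each of them is an affine function plus $\sum_u\omega_u|t-u|$, where $u$ runs over its breakpoints and $2\omega_u>0$ is the jump of the slope at $u$. Apply Theorem \ref{thm:upper} to both functions, or use at most two linear inequalities for a function with fewer than two breakpoints. Then add the two bounds on $t$.
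\end{proof}

The best earlier bound for arbitrary polygons that we know of is $O(k^{2/3})$, which Shitov \cite{shitov} obtained with linear formulations. Generic polygons require order $\Omega(k^{1/4})$ \cite{GRT}. We do not know whether the exponent in Corollary \ref{cor:polygon} is optimal.

\section{Extensions}\label{sec:6}

\subsection{Matrices of bounded order}

The SOC model uses many small cones, and Theorem \ref{thm:upper} uses a few large ones. Our results also describe the range in between.

\begin{cor}
Under the assumptions of Corollary \ref{cor:tight}, let $d+1\le b\le\sqrt k$. Let $N$ be the least number of factors in a formulation of $\M_n$ by positive semidefinite matrices of order at most $b$. Then
$$
c_0\,\frac{nk}{b^2}\le N\le\frac{nk}{b^2}\,e^{O(\sqrt{\log b})}.
$$
\end{cor}

\begin{proof}
Such a formulation has size at most $Nb^2$, so the lower bound follows from Theorem \ref{thm:lower}. For the upper bound, let $g=\max\{1,\lfloor b^2e^{-2C_d\sqrt{2\log b}}\rfloor\}$, so that $g\le b^2\le k$. Split the foci into at most $2k/g$ groups of at most $g$ foci. The weighted sum of distances to one group has an epigraph with a formulation of order at most $b$. This follows from Theorem \ref{thm:upper}, or from \eqref{eq:sdp} with $m=1$ if the group is a single focus. For each demand point, use one such formulation per group and require their epigraph variables to add up to $r$.
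\end{proof}

\subsection{Block norms}

The experiments of \cite{BP} also use three planar block norms. The upper bound holds for these as well.

\begin{cor}
Let the norm on $\R^d$ be a sum of absolute values of $g$ linear forms. Then, for any $k\geq2$ foci and positive weights, $\sxc(\epi\Phi)\le g\sqrt k\,e^{O(\sqrt{\log k})}$. This applies to the $\ell_1$-norm, with $g=d$, and to every planar norm whose unit ball is a $2g$-gon.
\end{cor}

\begin{proof}
The function $\Phi$ is a sum of $g$ terms, each of which is a one-dimensional weighted sum of at most $k$ distances composed with a linear form. Treat each term as in the proof of Corollary \ref{cor:polygon}. In the planar case, the polar of the unit ball is a centrally symmetric $2g$-gon. It is therefore a Minkowski sum of $g$ segments centered at the origin, which gives the required form of the norm.
\end{proof}

\section{Conclusions}\label{sec:7}

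For the Euclidean norm in fixed dimension $d\ge2$, the constraint that a demand point be covered by a polyellipsoid with $k$ distinct foci and variable radius has semidefinite extension complexity $k^{1/2+o(1)}$. This holds for all foci and positive weights. The number of scalar variables, in contrast, cannot be reduced below $\Omega(nk)$ in any conic formulation that takes the $n$ demand points as affine parameters.

Some questions remain open. Our bounds differ by the factor $e^{O(\sqrt{\log k})}$, which comes from Lemma \ref{lem:rs}; all other losses are polylogarithmic. We have not determined the best dependence on $n$ when the formulation is tailored to one set of demand points, or when all demand points share a single matrix. It would also be interesting to know whether a similar saving is possible for other $\ell_p$-norms and for the ordered median polyellipsoids of \cite{BP}.

\end{document}
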